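# Exact Delay and Deadline Limits of Packet Replication in MANETs with IID Mobility and Polynomially Vanishing Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mobile ad hoc network (MANET), the source delay of a packet is a lower bound on its overall delay. This paper asks how tight that bound is, and which overall delay distributions a MANET can offer at a given throughput. We answer both questions asymptotically for cell partitioned networks with $n$ nodes, constant node density, IID mobility and equivalent-class medium access. The throughput is any $\lambda\in[n^{-1+\varepsilon},n^{-\varepsilon}]$, and the optimization is over all causal, possibly centralized, replication policies with unlimited buffers and no coding.

We first show that, in an explicit time unit $\tau=\Theta(n\lambda)$, a delay tail is achievable if and only if it lies above a log-concave survival function $S$ with $\int S'^2/S\le1$. It follows that the minimum mean delay is $(1+o(1))\tau$. The least probability of missing a deadline $x\tau$ tends to $e^{-x}$ for $x\le1$, to $(2-\sqrt x)^2/e$ for $1\le x\le4$, and to zero for $x\ge4$. Finally, we determine the exact exponent with which this probability vanishes. Beyond an explicit multiple of $\tau$, it equals the exponent of the source delay alone.

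## I. Introduction

Mobile ad hoc networks deliver packets by handing them to nodes that may later meet the destination. Extra copies shorten the wait, but they use transmissions that other packets need. To support delay guaranteed services, one has to know which guarantees can be given to all flows at once.

Gao, Shen, Jiang and Li [1] approached this problem through the source delay. They derived its distribution under the PD-$f$ scheme, in which a source dispatches each packet at most $f$ times. They proposed it as a lower bound on overall delay and packet lifetime, and as a step toward understanding overall delay. At first sight the bound is very weak. The first dispatch takes $O(1)$ slots on average, whereas Neely and Modiano [2] showed that the mean overall delay at throughput $\lambda$ is $\Omega(n\lambda)$.

Earlier results on overall delay concern either a fixed scheme or the order of the optimum (see Section VI). To our knowledge, the optimal delay distributions, the optimal probability of missing a deadline, and its exponent have not been determined.

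This paper determines all three as $n\to\infty$, for the mobility and medium access model of [1] at constant node density. We assume $n^{-1+\varepsilon}\le\lambda\le n^{-\varepsilon}$. Policies may use any number of hops, unlimited buffers and full causal knowledge of the network, but they do not code. The contributions are as follows, where $\tau=\Theta(n\lambda)$ is given in (2).

- We characterize all achievable overall delay distributions by log-concavity and one integral inequality (Theorem 1).
- We obtain the minimum mean delay and the minimum deadline miss probability in closed form (Theorem 2). The latter vanishes at the finite deadline $4\tau$. In contrast, a policy that completes its dispatches within $o(\tau)$ slots misses every deadline $x\tau$ with probability at least $e^{-x}-o(1)$.
- We prove that for $x>4$ the minimum miss probability is
$$\exp\big(-\tau\min\{\theta_r(x-4),\ \theta_s x\}+o(\tau)\big),$$
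where $\theta_s$ is the tail exponent of the source delay and $\theta_r>\theta_s$ is its analogue at the destination (Theorem 3). Thus the source delay bound is exponentially tight exactly when $x\ge4\theta_r/(\theta_r-\theta_s)$.

Section II gives the models, and Section III develops the framework. Section IV states the delay results, and Section V evaluates them. Section VI discusses related works, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. System Models

**Network Model and Mobility Model:** A torus is divided into $m\times m$ cells, with $n/m^2\to\rho\in(0,\infty)$. In every slot, each of the $n$ nodes picks a cell uniformly, independently of other nodes and of the past.

**Traffic Model:** Each node is the source of one flow and the destination of another. At the start of each slot, each source independently generates a packet with probability $\lambda$. Throughout the paper, $\varepsilon\in(0,1/2]$ is fixed and
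$$n^{-1+\varepsilon}\le\lambda\le n^{-\varepsilon}.\tag{1}$$

### B. MAC Protocol

We use the equivalent-class protocol of [1]. Fix an integer $\alpha\ge3$ that divides $m$ and is large enough to prevent interference. The cells form $\alpha^2$ lattices of spacing $\alpha$, which are activated in turn. In each nonempty active cell, a uniformly chosen node becomes a transmitter.

The ordered pair $(u,v)$ is a *link* if $u$ is a transmitter and $v\ne u$ lies in the $3\times3$ block of cells around $u$. The links of a slot form vertex-disjoint stars. The link sets are IID over slots, and their law is invariant under relabeling the nodes.

A transmitter may send one packet over at most $Q$ of its links. Here $Q\in\{1,2,\dots,\infty\}$ is fixed, so $Q=1$ is unicast and $Q=\infty$ is broadcast. Let $K$ be the number of links leaving a given node, and put
$$s=\Pr\{K\ge1\},\qquad g=\mathbb E\min\{K,Q\},\qquad r=\mathbb EK,\qquad \beta=\frac r{n-1}.$$
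A given pair is a link with probability $\beta$, and a given node has an incoming link with probability $r$.

By Poisson approximation, $s,g,r$ have positive limits $s_0\le g_0\le r_0$, where
$$s_0=\frac{1-e^{-\rho}-\rho e^{-9\rho}}{\alpha^2\rho},\qquad r_0=\frac{\rho+(8\rho-1)(1-e^{-\rho})}{\alpha^2\rho},$$
and $s_0<r_0<1$. Define
$$\tau=\frac{\lambda}{g\beta}=\frac{(n-1)\lambda}{gr},\qquad\theta_s=-\ln(1-s_0),\qquad\theta_r=-\ln(1-r_0).\tag{2}$$

### C. Dispatching Policies

A *holder* of a packet is its source or any node that has received it. A *policy* decides which packet each transmitter sends, among those it holds, and to whom. It may use randomization and the entire history, including the current links. It has no knowledge of future slots. Buffers are unlimited, control information is free, and packets may be delivered in any order.

**Definition 1.** The *overall delay* $W$ of a packet is the number of slots from its generation to its delivery, both included. It is infinite if the packet is never delivered. The *miss probability* of a policy is
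$$P(D)=\limsup_{T\to\infty}\frac{\mathbb E\,\#\{\text{packets generated in slots }1,\dots,T\text{ with }W>D\}}{n\lambda T}.$$
The *mean delay* $\overline W$ is defined in the same way, with the sum of the delays in the numerator. The infima over all policies are $P^*(D)$ and $\overline W^*$.

Our source delay benchmark is PD-1 with an unlimited buffer, dispatching exactly when the source has a link. Its local queue has Bernoulli arrivals and service, so the stationary source delay $U$ satisfies
$$\Pr\{U>D\}=\Big(\frac{1-s}{1-\lambda}\Big)^{D}=e^{-(\theta_s+o(1))D},\qquad D=0,1,2,\dots\tag{3}$$

## III. Profile-Based Theoretical Framework

### A. A Basic Property of the Links

In each slot, let every transmitter *mark* $\min\{K,Q\}$ of its links uniformly at random. A given pair is then a marked link with probability $g/(n-1)$.

**Lemma 1.** Give each ordered pair of nodes a weight in $[0,1]$. Let $Y$ be the total weight of the links of one slot, or of its marked links. Then $\operatorname{Var}Y=O(\mathbb EY)$, uniformly in the weights.

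*Proof:* See Appendix A.

### B. Delay Profiles and Their Cost

**Definition 2.** A *profile* is a continuous, nonincreasing, log-concave function $S:[0,\infty)\to[0,1]$ with $S(0)=1$ and $S(\infty)=0$. Its *hazard* is the nondecreasing function $\kappa=-S'/S$ on $\{S>0\}$. Its *cost* is
$$I(S)=\int_{\{S>0\}}\frac{S'(x)^2}{S(x)}\,dx=\int\kappa\,(-dS).$$

The cost has a simple meaning. When time is measured in units of $\tau$, a delivery hazard $\kappa$ requires $\kappa g/\lambda$ holders. A packet following the profile $S$ therefore uses $I(S)g/\lambda$ copies on average, while the network supplies $g/\lambda$ copies per packet. The next lemma shows that no policy escapes this accounting.

**Lemma 2.** Take any sequence of policies, for network sizes tending to infinity. There are a subsequence and a profile $S$ with $I(S)\le1$ along which
$$\liminf P(x\tau)\ge S(x)\ \text{ for all }x\ge0,\qquad\liminf\overline W/\tau\ge\int_0^\infty S.$$

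*Proof:* See Appendix B.

### C. An Adaptive Dispatching Scheme

Call a profile *parabolic with endpoint $X$* if it is positive on $[0,X)$ and equals a constant multiple of $(X-x)^2$ just to the left of $X$. To realize such a profile, we divide time into frames whose length is a small multiple of $\tau$. The packets generated in one frame form a batch.

**Algorithm 1** (outline; the full definition is in Appendix D)

1. Give almost every packet of the batch a small number of holders.
2. In each later frame, add copies of the undelivered packets so that their hazard follows $\kappa$.
3. Near age $X\tau$, clear the remaining packets, giving each more copies as fewer remain.
4. Treat the $o(\tau)$ packets left over by steps 1 and 3 as exceptions, and flood them with priority over all other traffic.

**Lemma 3.** Let $S$ be parabolic with endpoint $X$ and $I(S)<1$. Fix $x_1>X$ and $\eta>0$. Algorithm 1 can be tuned so that:

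(i) $\limsup_{n}P(x\tau)\le S(x)+\eta$ for every $x\ge0$;

(ii) for large $n$, every packet satisfies
$$\Pr\{W>x_1\tau\}\le\exp\big(-\tau\,[\min\{\theta_r(x_1-X),\theta_sx_1\}-\eta]\big),$$
conditionally on any history before the frame in which it is generated.

*Proof:* See Appendices C and D.

## IV. Overall Delay Analysis

All results in this section are for the model of Section II under (1). They are proved in Appendix E.

### A. Achievable Distributions

**Theorem 1.** Let $F:[0,\infty)\to[0,1]$. There are policies with
$$\limsup_{n\to\infty}P(x\tau)\le F(x)\quad\text{for every }x\ge0$$
if and only if $F\ge S$ for some profile $S$ with $I(S)\le1$.

### B. Mean Delay and Miss Probability

**Theorem 2.** As $n\to\infty$, $\overline W^*/\tau\to1$. Moreover, for every fixed $x\ge0$,
$$P^*(x\tau)\to\Phi(x)=\begin{cases}e^{-x},&0\le x\le1,\\ (2-\sqrt x)^2/e,&1\le x\le4,\\ 0,&x\ge4.\end{cases}$$

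**Remark 1.** The mean is minimized by the profile $e^{-x}$, for which all copies are made at the start. The deadline $4\tau$ is met by the profile $(1-x/4)_+^2$. For this profile, an undelivered packet of age $x\tau$ has about $2g/(\lambda(4-x))$ copies.

**Remark 2.** Suppose a policy makes all relay copies of each packet within $o(\tau)$ slots of its generation. Then $P(x\tau)\ge e^{-x}-o(1)$ for every $x$ (see the end of Appendix B). In particular, if only sources dispatch and packets stay in the local queue for $o(\tau)$ slots, no deadline of order $\tau$ is met with probability tending to one.

### C. Tightness of the Source Delay Bound

**Theorem 3.** For every fixed $x>0$,
$$\lim_{n\to\infty}-\frac1\tau\ln P^*(x\tau)=\min\{\theta_r(x-4)_+,\ \theta_sx\}.$$
Consequently, $P^*(x\tau)=\Pr\{U>x\tau\}^{1+o(1)}$ if and only if
$$x\ge x_c:=\frac{4\theta_r}{\theta_r-\theta_s}.$$

The two terms correspond to two events. In the first, the destination has no incoming link from about age $4\tau$ onward. In the second, the source has no outgoing link before the deadline. Congestion and relay queueing need not lower the exponent at all.

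## V. Numerical Results

This section evaluates the limit formulas; it reports no simulations. The table compares the optimal miss probability with the best one available when all copies are made early, as in Remark 2.

| Deadline $x$ | 1 | 2 | 3 | 3.5 | 4 |
|---|---|---|---|---|---|
| Early dispatch, $e^{-x}$ | 0.368 | 0.135 | 0.0498 | 0.0302 | 0.0183 |
| Optimal, $\Phi(x)$ | 0.368 | 0.126 | 0.0264 | 0.0061 | 0 |

For $\rho=1$ and $\alpha=8$, we get $\theta_s\approx0.00992$, $\theta_r\approx0.0886$ and $x_c\approx4.50$. In this network, the source delay determines the optimal exponent once the deadline exceeds about four and a half times the minimum mean delay.

## VI. Related Works

### A. Partial Delay Study

The source delay was analyzed in [1], and the delivery delay under limited redundancy in [3]. Many works optimize the forwarding of a single message under a copy or energy budget. Examples are spraying [4], optimal control of forwarding [5], and coded storage allocation [6].

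The closest is the multiperiod spraying of Bulut, Wang and Szymanski [7]. They release further copies in later periods if a message is still unacknowledged, and show that this lowers the average number of copies needed for a given deadline and delivery rate. Step 2 of Algorithm 1 uses their idea. We add the optimal schedule, a converse for all replication policies, and a realization of the schedule when all $n$ flows compete for the channel.

Spending heavily after rare failures is also a classical idea in communication with feedback [8].

### B. Overall Delay Analysis

Grossglauser and Tse [9] showed that mobility permits constant throughput. Neely and Modiano [2] proved $\overline W/\lambda=\Omega(n)$ in a cell partitioned IID model, and gave schemes meeting this order at $\lambda=\Theta(1)$ and $\lambda=\Theta(n^{-1/2})$. Their proof balances the number of copies against the time needed to meet the destination. Lemma 2 starts from the same two constraints and turns them into a sharp condition on the whole distribution.

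With adjustable transmission ranges, order-optimal or nearly order-optimal tradeoffs were obtained by Lin and Shroff [10] and, using erasure codes and deadlines, by Ying, Yang and Srikant [11]. Those models allow operations that ours excludes. Models for the expected overall delay of particular two-hop schemes appear in [12], [13].

## VII. Conclusion

For replication policies in large IID-mobility MANETs with throughput satisfying (1), this paper determined the achievable overall delay distributions, the optimal miss probability and its exponent. The source delay is negligible in the mean, yet it gives the exact exponent for all deadlines $x\tau$ with $x\ge x_c$.

The policies that attain these limits are centralized, and the results are asymptotic. Constant throughput, finite buffers and coded transmission are not covered.

## Appendix A: Proof of Lemma 1

It suffices to treat marked links, since $Q=\infty$ marks all links. Let $M$ be their number, so that $\mathbb EM=gn$.

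The number $M$ is a function of the node positions. Moving one node changes it by at most the total occupancy of two blocks, which has bounded second moment. The Efron–Stein inequality [14, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Hence $\operatorname{Var}M=O(n)$.

Consider two distinct ordered pairs. By symmetry, the probability that both are marked links is:

- at most $\mathbb E[K(K-1)]/((n-1)(n-2))=O(n^{-2})$, if they have the same first node;
- zero, if they share a node in any other way;
- at most $\mathbb EM^2/(n(n-1)(n-2)(n-3))=(1+O(1/n))\,g^2/(n-1)^2$, if they are disjoint.

Put $\mu=\mathbb EY\le n$. The weights sum to $O(n\mu)$. The diagonal terms contribute at most $\mu$ to the variance. Pairs with the same first node contribute $O(n\mu\cdot n\cdot n^{-2})$, and disjoint pairs contribute $O(\mu^2/n)$. The total is $O(\mu)$. ∎

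## Appendix B: Proof of Lemma 2

Fix $n$ and a policy, and let $t_1=\lceil\tau\ln n\rceil$. Tag a packet by choosing a source and a slot in $\{1,\dots,T\}$ uniformly, and conditioning on a packet being generated there. Take $T\ge nt_1$ so large that
$$\Pr\{W>t\}\le P(t)+1/n\quad(t\le t_1),\qquad\mathbb EW\le\overline W+1.$$

Let $V_t$ be the number of holders after the packet's first $t$ slots, so $V_0=1$. Let $E_t$ be the event that no holder had a link to the destination in any of those slots. Put
$$\pi_t=\Pr(E_t),\qquad v_t=\mathbb E[V_t\mid E_t],\qquad e_t=\mathbb E[(V_{t+1}-V_t)\mathbf 1_{E_{t+1}}].$$
Then $0<\pi_t\le\Pr\{W>t\}$. The network creates at most $gn$ new copies per slot in expectation, so
$$\sum_{t<t_1}e_t\le\frac{gn(T+t_1)}{n\lambda T}\le\Big(1+\frac1n\Big)\frac g\lambda.\tag{4}$$

The destination has at most one incoming link. Given the past, on $E_t$, the event $E_{t+1}$ therefore has probability exactly $1-\beta V_t$. Thus $\pi_{t+1}=\pi_t(1-\beta v_t)$. By Jensen's inequality,
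$$\pi_{t+1}v_{t+1}=\mathbb E[V_t(1-\beta V_t)\mathbf 1_{E_t}]+e_t\le\pi_{t+1}v_t+e_t.$$

Define $k_0=z_0=1$ and
$$k_{t+1}=\min\{n-1,\ k_t+e_t/\pi_{t+1}\},\qquad z_{t+1}=z_t(1-\beta k_t).$$
By induction, $k_t\ge v_t$ and $0<z_t\le\pi_t$. The sequence $z_t$ is log-concave because $k_t$ is nondecreasing. Summation by parts gives
$$\sum_{t<t_1}\frac{(z_t-z_{t+1})^2}{\beta z_t}=\sum_{t<t_1}k_t(z_t-z_{t+1})\le1+\sum_{t<t_1}z_{t+1}(k_{t+1}-k_t)\le1+\sum_{t<t_1}e_t.$$
Multiplying by $\beta\tau=\lambda/g$ and using (4), we get
$$\tau\sum_{t<t_1}\frac{(z_t-z_{t+1})^2}{z_t}\le1+o(1).\tag{5}$$

By Helly's selection theorem, $z_{\lfloor x\tau\rfloor}$ converges for all $x$, along a subsequence, to a nonincreasing function $S$ with $S(0)=1$. For $i<j$, the Cauchy–Schwarz inequality gives
$$\frac{(z_i-z_j)^2}{(j-i)z_i}\le\sum_{t=i}^{j-1}\frac{(z_t-z_{t+1})^2}{z_t}.$$
With (5), this shows that $(S(x)-S(x'))^2\le|x-x'|$. So $S$ is continuous, and it inherits log-concavity. It also shows that, for every $w>0$,
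$$\sum_{j:\,S(jw)>0}\frac{(S(jw)-S((j+1)w))^2}{wS(jw)}\le1.$$
Letting $w\to0$ and applying Fatou's lemma yields $I(S)\le1$.

If $S\not\equiv1$, log-concavity forces $S(\infty)=0$. If $S\equiv1$, replace it by the smaller function $e^{-x}$, which has cost one. The two claims now follow from $z_t\le P(t)+1/n$ and $\sum_{t\le t_1}z_t\le\overline W+1$. ∎

In the setting of Remark 2, $e_t=0$ after $o(\tau)$ slots, so $k_t$ is constant from then on. The limit is then $S(x)=e^{-\kappa x}$ for a constant $\kappa$, and $\kappa=I(S)\le1$. This proves the remark.

## Appendix C: Operations Used in Algorithm 1

Here $Q$ is finite and $n$ is large. Implicit constants may depend on the model and on the fixed parameters of the scheme. Put $c=\varepsilon/20$, so that $\tau=\Omega(n^{20c})$ and both $\lambda$ and $\tau/n$ are $O(n^{-20c})$. Define
$$q=\lceil\tau n^{-10c}\rceil,\qquad N_0=\tau n^{-c},\qquad k_{\max}=n^{1+5c}/\tau.$$

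Some holders are designated as *carriers* when they receive a packet. A *released* carrier loses this role but remains a holder. The scheme maintains two properties.

- **(C1)** No node is a carrier of two packets of the same flow, or of a packet destined to itself.
- **(C2)** Each flow has $O(qk_{\max})=O(n^{1-5c})$ carriers, and each node is a carrier of $O(\tau)$ packets.

At the start of a slot, each running operation names a *test*, which is an event concerning the links and marks of that slot. The slot is *executed* if all tests pass and it is not *seized* for exceptions (Appendix D). In all other slots, the operations of Lemmas 4–6 are frozen.

Each test will fail with conditional probability $O(n^{-c})$ given the past. The conclusions of Lemmas 4–6 hold deterministically along the executed slots. A packet may reach its destination by accident during spreading. The scheme ignores this, which can only overestimate the delay.

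### A. Collecting

A *class* is a set of $N$ packets, each having $k$ *working* carriers. It *participates* in a slot if $\mu=\beta kN\ge n^{3c}$. Delivered packets leave their class. There will be $O(1)$ disjoint classes at any time.

**Lemma 4.** There is a test under which, in every executed slot, each participating class delivers at least $(1-n^{-c})\mu$ packets.

*Proof:* A *delivery link* joins a working carrier of a packet in a participating class to that packet's destination. It is *clean* if its transmitter has no other delivery link. The test requires at least $(1-n^{-c})\mu$ clean links for each participating class. All clean links are used. They deliver distinct packets, because a destination has at most one incoming link.

By (C1), a class defines $kN$ distinct ordered pairs. By Lemma 1 and Chebyshev's inequality, it has fewer than $(1-n^{-c}/2)\mu$ delivery links with probability $O(n^{2c}/\mu)=O(n^{-c})$.

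By (C2) and Appendix A, its expected number of unclean links is $kN\cdot O(\tau)\cdot O(n^{-2})=O(\mu n^{-20c})$. Markov's inequality shows that this number exceeds $n^{-c}\mu/2$ with probability $O(n^{-19c})$. ∎

### B. Spreading

**Lemma 5.** Fix $\delta\in(0,1]$. Consider $N\ge N_0$ packets, at most $q$ from each flow, and an integer $k\in[n^c,k_{\max}]$. All but $o(N)$ of these packets can be given $k$ new carriers within
$$(1+\delta)\frac{Nk}{gn}+O(\tau n^{-9c})$$
executed slots. The operation preserves (C1) and does not disturb collecting. The estimates are uniform in $N$, $k$ and the history.

*Proof:* Choose $\zeta>0$ with $(1+\zeta)^3<1+\delta$. Put
$$d=\lceil1/c\rceil,\qquad b=\lceil((1+\zeta)k)^{1/d}\rceil.$$
Then $b\to\infty$, $b=O(n^c)$, and $(1+\zeta)k\le b^d=(1+\zeta+o(1))k$.

*Rounds.* Each packet starts with one *token* of generation 1 at its source. In round $i=1,\dots,d$, each token of generation $i$ tries to create $b$ tokens of generation $i+1$ by sending its packet to other nodes. Tokens of generation $d+1$ are carriers.

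There are at most $Nb^{i-1}$ tokens of generation $i$. A node may hold at most $M_i$ of them, where
$$M_1=q,\qquad M_i=\lceil(1+\zeta)Nb^{i-1}/n\rceil\quad(2\le i\le d).$$

In a round $i<d$, a node is *admissible* if it holds fewer than $M_{i+1}$ tokens of generation $i+1$. At most $n/(1+\zeta)$ nodes are inadmissible, and we put $\nu=\lceil\zeta n/3\rceil$.

In round $d$, a node is admissible for a packet if it is neither its destination nor a carrier for its flow. We put $\nu=\lceil(1-n^{-c})n\rceil$. In either case, using (C2) in the second, every token always has at least $\nu$ admissible nodes other than its own.

Let $p=g\nu/(n-1)$ and $\ell=\lceil(1+\zeta)b/p\rceil=\Theta(b)$. Round $i$ consists of $M_i$ blocks of $\ell$ executed slots. In each block, every node that still has an unserved token serves one.

*One block.* Suppose $A$ nodes serve a token. Before each slot, each such node $u$ picks exactly $\nu$ admissible targets. Let $Y_u\le Q$ be the number of its marked links to these targets, so $\mathbb EY_u=p$. Let $Z_u$ be the sum of $Y_u-p$ over the earlier executed slots of the block. The test requires that

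(a) $\sum_uZ_u(Y_u-p)\le n^c\ell\sqrt A$;

(b) at most $n^{-2c}A$ of these nodes have a delivery link.

We have $|Z_u|\le Q\ell$. Lemma 1, applied to the positive and negative weights separately, shows that the sum in (a) has variance $O(\ell^2A)$. Its mean is zero, so (a) fails with probability $O(n^{-2c})$. By (C2), the count in (b) has mean $O(A\tau/n)$, so (b) fails with probability $O(n^{-18c})$.

In an executed slot, a node with a delivery link does not spread, and its token is called *interrupted*. Every other serving node creates tokens along its $Y_u$ links, until it has created $b$ in the block. Each node receives at most one packet per slot, so the limits $M_{i+1}$ and (C1) are respected.

By (a), one executed slot increases $\sum_uZ_u^2$ by at most
$$2n^c\ell\sqrt A+Q^2A\le(Q^2+1)A+n^{2c}\ell^2.$$
At the end of the block, $\sum_uZ_u^2=O(Ab+n^{2c}b^3)$. An uninterrupted token with fewer than $b$ children has $Z_u\le b-p\ell\le-\zeta b$. So there are $O(A/b+n^{3c})$ such tokens. By (b), $O(n^{-c}A)$ tokens are interrupted.

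*Losses.* Summing over blocks, the number of tokens that fail in round $i$ is $o(Nb^{i-1})+O(M_in^{3c})$. This is $o(Nb^{i-1})$, because $qn^{3c}=o(N_0)$ and $n^{3c}=o(n)$.

Hence $(1-o(1))Nb^d$ carriers are created, with at most $b^d$ per packet. A packet with fewer than $k$ carriers lacks at least $\zeta b^d/(1+\zeta)$ of them. So there are $o(N)$ such packets. Every other packet keeps $k$ new carriers, and all remaining new carriers are released.

*Time.* Round 1 takes $O(qb)=O(\tau n^{-9c})$ executed slots. Each round $1<i<d$ takes $O(b+Nb^i/n)=O(n^c)+o(Nk/n)$. Round $d$ takes at most $O(n^c)+((1+\zeta)^3+o(1))Nk/(gn)$. The stated bound follows. ∎

### C. Clean-Up

**Lemma 6.** Consider $N=O(\tau^2)$ packets, at most $q$ from each flow. Within $C_0\sqrt N+o(\tau)$ executed slots, the number left undelivered can be brought below $N_0$. The constant $C_0$ depends only on $\rho$, $\alpha$ and $Q$.

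*Proof:* Let $N\ge N_0$ be the number currently left, and put $k=\lfloor\min\{n/\sqrt N,k_{\max}\}\rfloor$. Then $k=\Omega(n/\tau)$, so $k\ge n^c$. By Lemma 5 with $\delta=1$, at least $N/2$ packets obtain $k$ carriers within $2\sqrt N/g+O(\tau n^{-9c})$ executed slots.

Make these packets a class. Until $N/4$ of them have been delivered,
$$\mu\ge\beta kN/4=\Omega(\min\{\sqrt N,\ n^{5c}N/\tau\})=\Omega(n^{4c}).$$
The class therefore participates, and it delivers at least $\beta kN/8$ packets per executed slot. So $N/4$ packets are delivered within
$$\lceil2/(\beta k)\rceil\le1+(4/r)(\sqrt N+\tau n^{-5c})$$
executed slots.

Release the carriers and repeat. There are $O(\ln n)$ passes, and the values of $\sqrt N$ decrease geometrically. ∎

### D. Rescue

A *trial* is an event concerning the links and marks of the coming slot, chosen from the past. The next procedure transmits only when its trial succeeds.

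**Lemma 7.** There is a constant $J$ with the following property. Fix $\delta\in(0,1)$. Any $N$ packets, each with at least $J$ holders, can be delivered by a procedure that makes one trial per slot. Each trial succeeds with conditional probability at least $(1-\delta)r_0-o(1)$. The procedure ends after $O(N+\ln n)$ successful trials have been carried out.

*Proof:* Let $J=2^{j_0}$, and let $j_1$ be the largest integer with $2^{j_1}\le n/2$. The packets pass through levels $j_0,\dots,j_1$ as through a pipeline. At each step, one packet enters and all others advance one level. A packet at level $j$ has at least $2^j$ holders. There are $N+O(\ln n)$ steps, each with two parts.

First, all packets at levels $j<j_1$ are brought to $2^{j+1}$ holders simultaneously. Choose for them pairwise disjoint sets of $2^{j-1}$ holders. This can be done in increasing order of $j$, since the earlier sets contain fewer than $2^{j-1}$ nodes in total.

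A packet that still has fewer than $2^{j+1}$ holders has at least $n/2$ nonholders. The number of marked links from its set to these nonholders has mean at least $g2^{j-2}$. The trial requires at least $g2^{j-3}$ such links for every such packet. By Lemma 1, it fails with probability $\sum_{j\ge j_0}O(2^{-j})=O(1/J)$. This is below $1-r_0$ for a suitable constant $J$. At most $\lceil8/g\rceil$ successes are needed.

Second, the packet at level $j_1$, if there is one, is delivered. It has more than $n/4$ holders. While it has more than $\delta n$ nonholders, the trial requires $g\delta n/8$ marked links from holders to nonholders. By Lemma 1 this has probability $1-o(1)$, and $O(1/\delta)$ successes suffice. The last trial requires a link from a holder to the destination. Its probability is at least $r-\beta\delta n=(1-\delta)r_0-o(1)$. ∎

## Appendix D: Proof of Lemma 3

We may assume that $Q$ is finite. If $Q=\infty$, use only $Q'$ links per transmission for a large finite $Q'$. This changes $\tau$ by a factor arbitrarily close to one. Expressed in the new time unit, $S$ still has cost below one.

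### A. Parameters

Let $H$ be a large integer, and put $w=X/(H+1)$. Set $y_h=S(hw)$, $y_{-1}=1$ and $\kappa_0=0$. Define
$$\kappa_h=\frac1w\ln\frac{y_{h-1}}{y_h}\quad(1\le h\le H),\qquad\Gamma=\sum_{h=1}^Hy_{h-2}(\kappa_h-\kappa_{h-1}).$$
By log-concavity, $\kappa_h$ is nondecreasing in $h$, and $\kappa_h\le\kappa(x)$ for $hw<x<X$. Since $y_{H+1}=0$,
$$\sum_{h=1}^Hy_h(\kappa_h-\kappa_{h-1})=\sum_{h=1}^H\kappa_h(y_h-y_{h+1})\le I(S).$$

Because $S$ is parabolic, $|S'(x)|\le C(X-x)$ for a constant $C$. Hence $y_{h-2}-y_h\le6Cw^2(H+1-h)$. Also
$$\sum_{h=1}^H(H+1-h)(\kappa_h-\kappa_{h-1})=\sum_{h=1}^H\kappa_h=\frac1w\ln\frac1{y_H}.$$
It follows that $\Gamma\le I(S)+6Cw\ln(1/y_H)$.

For large $H$, $y_H$ is a constant multiple of $w^2$. Thus, for all sufficiently large $H$ and sufficiently small $\delta>0$,
$$(1+\delta)\Gamma+C_0\sqrt{y_H/w}<1,\qquad X+2w<x_1,\qquad(1-\delta)r_0>s_0.\tag{6}$$
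Fix such $H$ and $\delta$, and put
$$L=\lceil w\tau\rceil,\quad B=n\lambda L,\quad D=\lfloor x_1\tau\rfloor,\quad a=\frac{\tau}{\sqrt{\ln n}},\quad\Delta_h=\Big\lceil\frac{\kappa_h-\kappa_{h-1}}{\beta\tau}\Big\rceil.$$
Let $k_h=\Delta_1+\dots+\Delta_h$ and $k_0=0$. We have $B=\Theta(\tau^2)$ and, since $g_0r_0<1$, also $B\le L^2/w$ for large $n$. Each nonzero $\Delta_h$ is $\Theta(n/\tau)$, so it lies in $[n^c,k_{\max}]$.

### B. The Main Process

Frames have $L$ slots. We number the frames in the life of a batch from 0, the frame in which it is generated.

- **End of frame 0.** Each flow keeps at most $q$ packets in the batch. The *surplus* packets become *early exceptions*.
- **Frame 1: screening.** Apply Lemma 5 with $k=\lceil n^c\rceil$ and release the new carriers. Repeat on the unsuccessful packets until fewer than $N_0$ remain. These become early exceptions at the end of the frame. The successful packets form the class of the batch.
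- **Frame $h$, $1\le h\le H$: spreading.** If $\Delta_h>0$, apply Lemma 5 to the class with $k=\Delta_h$. The new carriers start working in the next frame. Packets for which spreading fails leave the class and are *parked*. If the class has fewer than $N_0$ packets, all of them are parked instead.
- **Frame $h+1$, $1\le h\le H$: collecting.** Lemma 4 runs throughout the frame, with $k_h$ working carriers per packet.
- **Frame $H+2$: clean-up.** Release all carriers of the batch. Apply Lemma 6 to the remaining class and the parked packets. Those left over become *late exceptions* at the end of the frame.

Within a frame, the screening, spreading and clean-up tasks of the different batches run one after another. Collecting runs alongside them. Only $O(1)$ batches are present at a time, and a node receives at most one packet per slot. Hence (C2) holds.

A frame is *bad* if any of the following happens in it:

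1. more than $(1+\tau^{-1/4})B$ packets are generated;
2. the surplus exceeds $a$;
3. a test fails in more than $a$ slots.

At the end of a bad frame, all batches are abandoned and no new exceptions are declared. At most $a+2N_0=O(a)$ exceptions are therefore declared in any frame.

We claim that, given any past, a frame is bad with probability $e^{-\omega(\tau)}$.

Event 1 has probability $e^{-\Omega(\tau^{3/2})}$ by the Chernoff bound.

For event 2, the number $A$ of packets generated by one flow satisfies $\Pr\{A\ge j\}\le(e\lambda L/j)^j\le n^{-9cj}$ for $j\ge q$. Hence $\mathbb E\,n^{c(A-q)_+}\le1+1/n$. By independence of the flows, event 2 has probability at most $e\,n^{-ca}$.

Event 3 has probability at most $2^L(O(n^{-c}))^a$, by a union bound over sets of slots. Since $a\ln n=\tau\sqrt{\ln n}$, the claim follows.

Conditioning on the generation of a tagged packet multiplies these bounds by at most $1/\lambda\le n$, so they remain $e^{-\omega(\tau)}$.

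### C. Exceptions

An exception with fewer than $J$ holders makes a *source trial* in every slot. The trial succeeds if the source has a link to a nonholder, which has probability at least $s-J\beta$. Carrying it out adds one holder.

At each frame boundary, all ungrouped exceptions with at least $J$ holders form a *group*. Late exceptions qualify at once, because they passed screening. Groups wait in a first-come-first-served queue, and the first group runs the procedure of Lemma 7. An ungrouped exception is abandoned $D$ slots after it is declared. A group is abandoned $D$ slots after it is formed.

If any trial succeeds, the slot is *seized*. One successful trial is then carried out, with priority to the rescue trial of Lemma 7. In addition, the first slot of every frame is reserved for use in Appendix E. It counts as seized, and no trial is carried out in it.

Each group contains $O(a)$ packets. During any interval of $O(\tau)$ slots, only $O(1)$ groups and $O(a)$ ungrouped exceptions are present. By Lemma 7, the number of seized slots in any $D+L$ consecutive slots is therefore at most
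$$\sigma=O(a)=o(\tau).\tag{7}$$
This bound holds for every realization.

### D. Proof of (i)

By (7), a frame that is not bad has at least $L-a-\sigma=(1-o(1))L$ executed slots. We show, by induction over frames, that all tasks finish in such a frame.

Consider a batch that has met no bad frame. It starts with at most $(1+o(1))B$ packets. During its frame $h+1$, every executed slot in which its class participates multiplies the class size by at most
$$1-(1-n^{-c})\beta k_h\le1-(1-n^{-c})\kappa_h/\tau.$$
If $\kappa_h>0$ and the class does not participate, its size is $O(\tau n^{3c})=o(B)$. Since $e^{-w\kappa_h}=y_h/y_{h-1}$, the class has at most $(y_h+o(1))B$ packets at the end of frame $h+1$. Parked packets and exceptions number $o(B)$.

Now count the executed slots that the tasks of one frame require.

- Screening uses $O(\ln n)$ applications of Lemma 5. Each takes $O(Bn^{c-1}+\tau n^{-9c})=O(\tau n^{-9c})$ slots, so the total is $o(\tau)$.
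- The batch in its frame $h$ has at most $(y_{h-2}+o(1))B$ packets in its class. Also $B\Delta_h/(gn)=(\kappa_h-\kappa_{h-1}+o(1))L$. All spreading thus takes at most $((1+\delta)\Gamma+o(1))L$ slots.
- Clean-up takes at most $(C_0\sqrt{y_H/w}+o(1))L$ slots.

By (6), the sum is at most $(1-\Omega(1))L$. This completes the induction.

Bad frames have negligible probability, so
$$P((h+2)L)\le y_h+o(1),\qquad0\le h\le H.$$
Since $S$ is uniformly continuous, (i) follows when $H$ is large enough.

### E. Proof of (ii)

We use the following estimate. Suppose trials are made in slots chosen from the past, each with conditional success probability at least $p$, where $p$ is bounded away from one. For $M=O(\tau)$, the probability that $M$ trials are made and at most $\sigma$ of them succeed is at most
$$\sum_{i\le\sigma}\binom Mi(1-p)^{M-\sigma}=(1-p)^Me^{o(\tau)}.\tag{8}$$

Tag a packet. Except with probability $e^{-\omega(\tau)}$, its batch meets no bad frame. The packet then either becomes an exception or is delivered within $(H+3)L\le D$ slots.

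Suppose it is a late exception and misses the deadline. Its group is in the queue from age $(H+3)L$ to age $D$, so a rescue trial is made in each of those slots. Every success occurs in a seized slot, so at most $\sigma$ trials succeed. By (8), this has probability at most
$$\big(1-(1-\delta)r_0\big)^{(x_1-X-2w)\tau}e^{o(\tau)}.$$

Suppose it is an early exception and misses the deadline. It is declared by age $2L$. It makes source trials until it has $J$ holders, waits at most $L$ slots to be grouped, and from then on sees a rescue trial in every slot. This gives at least $D-3L$ trials before the deadline. By (6), each succeeds with probability at least $s_0-o(1)$. Again at most $\sigma$ succeed, so this has probability at most
$$(1-s_0)^{(x_1-3w)\tau}e^{o(\tau)}.$$

Taking $w$ and $\delta$ small enough proves (ii). ∎

## Appendix E: Proofs of Theorems 1–3

### A. Proof of Theorem 1

Necessity follows from Lemma 2.

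For sufficiency, let $I(S)\le1$. Choose $x_0$ with $0<S(x_0)<1$, and let $\kappa_*>0$ be the right limit of the hazard at $x_0$. Replace $S$ on $[x_0,\infty)$ by
$$S(x_0)\big(1-\kappa_*(x-x_0)/2\big)_+^2.$$
The result is a parabolic profile within $S(x_0)$ of $S$. The cost of its new tail is $2\kappa_*S(x_0)$. This is at most twice the cost of the old tail, and so tends to zero as $S(x_0)\to0$.

Stretching time by a factor $\gamma$ divides the cost by $\gamma$. Hence $S$ is a uniform limit of parabolic profiles of cost below one.

For each $\eta>0$, Lemma 3(i) now gives policies with $\limsup P(x\tau)\le S(x)+\eta$ for all $x$. Since $P$ is monotone and $S$ is continuous, this bound holds uniformly on bounded intervals. Letting $\eta\to0$ slowly enough with $n$ finishes the proof. ∎

### B. Proof of Theorem 2: Miss Probability

By Lemma 2 and Theorem 1, it suffices to show that $\Phi(x)$ is the minimum of $S(x)$ over profiles with $I(S)\le1$.

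Take such a profile and put $y=S(x)$. We may assume $y<1$. For $z\in(0,1)$, let $\varphi(z)$ be the hazard at the time when $S=z$. This function is positive and nonincreasing, and
$$\int_0^1\varphi\,dz=I(S)\le1,\qquad\int_y^1\frac{dz}{z\varphi(z)}\le x.\tag{9}$$
If $y=0$, the Cauchy–Schwarz inequality gives $x\ge(\int_0^1z^{-1/2}dz)^2=4$.

For $y>0$, put $z_*=\min\{1,ey\}$ and $\ell=\ln(z_*/y)$. The function $z^{-1}\ln(z/y)$ increases on $[y,ey]$, so $\ln(z/y)/\ell\le z/z_*$ on $[y,z_*]$. Thus the probability measure $dz/(\ell z)$ on $[y,z_*]$ stochastically dominates the uniform measure on $[0,z_*]$.

The mean of $\varphi$ under the first measure is therefore at most its mean under the second. Jensen's inequality for $1/\varphi$ then gives
$$\int_y^{z_*}\frac{dz}{z\varphi}\cdot\int_0^{z_*}\varphi\,dz\ge\ell z_*.$$
By the Cauchy–Schwarz inequality,
$$\int_{z_*}^1\frac{dz}{z\varphi}\cdot\int_{z_*}^1\varphi\,dz\ge4(1-\sqrt{z_*})^2.$$
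Combining these bounds with (9), by one more use of Cauchy–Schwarz, we obtain
$$\sqrt x\ge\sqrt{\ell z_*}+2(1-\sqrt{z_*}).$$
For $y\ge1/e$ this says $x\ge\ln(1/y)$. For $y\le1/e$ it says $\sqrt x\ge2-\sqrt{ey}$. In all cases $y\ge\Phi(x)$.

The bound is attained by the following profiles, each of cost one.

- For $x\le1$, take $S(t)=e^{-t}$.
- For $x\ge4$, take $S(t)=(1-t/4)_+^2$.
- For $1<x<4$, put $v=2-\sqrt x$. Take $S(t)=(1-t/(2\sqrt x))^2$ until $S=v^2$, and then keep the hazard at $1/(v\sqrt x)$. The cost is $(2(1-v)+v)/\sqrt x=1$. The change occurs at time $x-v\sqrt x$, so $S(x)=v^2/e$. ∎

### C. Proof of Theorem 2: Mean Delay

Every profile satisfies $I(S)\int S\ge(\int|S'|)^2=1$. Lemma 2 therefore gives $\liminf\overline W^*/\tau\ge1$.

For the upper bound, fix $\eta>0$. The construction of Part A, applied to $e^{-x}$, gives a parabolic profile with $I(S)<1$ and $\int S\le1+\eta$. Use Lemma 3 with $x_1=X+1$ and a small enough tolerance. By (i), the average of $\min\{W,D\}$ is at most $(1+2\eta+o(1))\tau$. By (ii), each packet misses $D$ with conditional probability at most $\xi=e^{-\Omega(\tau)}$.

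It remains to deliver the packets that miss $D$. Let $R=\lceil D/L\rceil+1$, and give each source $R$ first-come-first-served backup queues. Undelivered packets generated in frame $i$ join queue $i\bmod R$ at the start of frame $i+R$. In the reserved slot of frame $i$, each source that has a link to its destination sends one packet from queue $i\bmod R$.

Observe one such queue every $R$ frames, just before its reserved slot, and call its length $Y_j$. Given the past, one packet leaves with probability $\beta$ if $Y_j>0$. Before the next observation at most $L$ packets arrive, and their conditional mean is at most $L\xi$. For large $n$,
$$\mathbb E[Y_{j+1}^2-Y_j^2\mid\text{past}]\le-2(\beta-L\xi)Y_j+\beta\mathbf 1_{\{Y_j>0\}}+L^2\xi\le-\frac\beta2Y_j+L^2\xi.$$

Count only packets generated by slot $T$, since later packets do not delay them in these queues. The term $L^2\xi$ then appears for at most $T$ indices $j$. Summing gives $\sum_j\mathbb EY_j\le2TL^2\xi/\beta$.

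Summing over all $nR$ queues and dividing by $n\lambda T$, the packets that miss $D$ add at most $n^{O(1)}\xi=o(1)$ to the mean delay. Since $\eta$ is arbitrary, $\limsup\overline W^*/\tau\le1$. ∎

### D. Proof of Theorem 3

A packet misses $D$ if its source has no outgoing link in its first $D$ slots. It also misses $D$ if it is undelivered after $t\le D$ slots and its destination has no incoming link in the next $D-t$ slots. Links are independent of the past, so every policy satisfies
$$P(D)\ge(1-s)^D,\qquad P(D)\ge(1-r)^{D-t}P(t).$$

Let $x\ge4$, and take $D=\lfloor x\tau\rfloor$ and $t=\lfloor x'\tau\rfloor$ with $x'<4$. By Theorem 2, $P^*(t)\to\Phi(x')>0$. Letting $x'\uparrow4$, we get
$$\limsup_{n\to\infty}-\frac1\tau\ln P^*(x\tau)\le\min\{\theta_r(x-4),\theta_sx\}.$$
This settles $x=4$. For $x<4$, the limit is zero by Theorem 2.

For $x>4$, choose $X\in(4,x)$. The profile $(1-t/X)_+^2$ is parabolic and has cost $4/X<1$. Apply Lemma 3(ii) with $x_1=x$, and let $\eta\to0$ and $X\downarrow4$. This gives the matching bound.

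The last assertion of the theorem follows from (3), since $\theta_r(x-4)_+\ge\theta_sx$ exactly when $x\ge x_c$. ∎
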